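# Minimax Rates for Small Tree Ensembles under Covariate Shift without Joint Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction models are often applied to a population that differs slightly from the training population in each of many covariates. The two populations then barely overlap, and importance weights degenerate. This paper determines the cost of such a shift when the regression function is a sum of trees with $k$ bounded leaves in total. We assume that each of the $d$ covariates, given the others, has a density bounded above and below under the source law $P$ and bounded above under the target law $Q$. The covariates may be dependent and the trees may have any depth.

We prove a dimension-free inequality that controls the target error of an ensemble through its source errors on single boxes, despite cancellation between trees. It follows that, for every such pair $(P,Q)$, the minimax target risk from $n$ source observations with Gaussian noise is
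$$\sup_A \frac{Q(A)}{(1+nP(A))^{\gamma}},$$
up to a factor $(2k)^{C_\varepsilon}n^{\varepsilon}\log^2(2d)$ for any $\varepsilon>0$. Here $A$ runs over possible leaves. The exponent $\gamma$ is one for constant or linear leaves and is the usual nonparametric exponent for Hölder leaves. The bound is attained by an estimator that uses no target data, although it is not computationally efficient. For i.i.d. covariates and ensembles of size between $\omega(\log n)$ and $n^{o(1)}$, we compute the rate exponent explicitly. It can equal the exponent without shift even when the two domains are asymptotically singular.

## 1 Introduction

Regression trees (Breiman et al., 1984), boosted trees (Friedman, 2001), Bayesian additive regression trees (Chipman et al., 2010) and trees with a model in each leaf (Zeileis et al., 2008) are standard tools for tabular data. All of them predict with a sum of simple functions, each supported on a rectangular cell.

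These models are often trained in one population, the source domain, and used in another, the target domain. Under covariate shift, the outcome depends on the covariates in the same way in both domains, but the covariate distributions differ. The usual correction weights each source observation by the ratio of the two densities.

Cai, Klausch and van de Wiel (2024) developed this correction for CART, model trees and bagged trees. They compute the weights from the predictive variables only, and in their simulations this can outperform the true weights. This finding raises the question of how much of the density ratio matters to a tree model at all.

The question is pressing when many predictors shift together. Patients in routine care may be somewhat older than trial participants, with somewhat worse values on dozens of prognostic measurements. The second moment of the weights then grows exponentially with the number of predictors, even after irrelevant variables have been removed. D'Amour et al. (2021) discuss this loss of overlap.

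In this paper we show that, for a small ensemble, only the probabilities of single leaves matter. We work under a bound on the conditional density of each covariate.

1. Theorem 1 is a change-of-measure inequality for sums of trees. It replaces the density ratio by one ratio $Q(A)/P(A)$ per box. Its loss is polynomial in the number of leaves and does not depend on the dimension.
2. Theorem 2 gives the minimax target risk for each individual pair of domains when the regression function is an ensemble. The upper and lower bounds agree up to $n^{o(1)}$ whenever $k\log(2d)=n^{o(1)}$. At this precision, knowing both covariate distributions is of no help.
3. Theorem 3 evaluates the risk for i.i.d. covariates. It identifies when the shift leaves the rate exponent unchanged, and what some labeled target observations add.

Most earlier rates under covariate shift require joint overlap. Cortes et al. (2010) and Ma et al. (2023) bound the density ratio or its second moment. Kpotufe and Martinet (2021), Pathak et al. (2022) and Zamolodtchikov (2026) compare local masses or densities. Related measures govern dyadic trees (Galbraith & Kpotufe, 2023) and random partitions (Clemens-Sewall & O'Reilly, 2026). These bounds deteriorate exponentially when all covariates shift. Hanneke and Kpotufe (2019) take a comparison between source and target errors as an assumption. Ge et al. (2024) show that weights are unnecessary in regular parametric models, where the risk is expressed through two information matrices.

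Closer to our work are comparisons proved for particular function classes, namely additive models (Dong & Ma, 2023) and low-degree polynomials (Kalavasis et al., 2024). On the Boolean cube, our source assumption is the local smoothness of Awasthi et al. (2013). They bound from below the probability that a sparse polynomial is nonzero, in the spirit of Karpinski and Luby (1993). Such polynomial bounds pay at least a worst-case constant for each unit of degree. The leaves that determine our rates can have depth of order $\log n$, so this payment loses a power of $n$. Our main technical step is to make each leaf pay only its actual probability ratio.

Section 2 introduces the model and the assumption on the domains. Section 3 presents the inequality, the estimator and the minimax theorem. Section 4 works out the case of independent covariates, and Section 5 discusses limitations. The proofs are in the appendices.

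## 2 Sums of regression trees

### 2.1 The ensemble model

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ carry a product probability measure $\mu=\mu_1\otimes\dots\otimes\mu_d$. A *box* is a product $A=I_1\times\dots\times I_d$ of measurable sets, called its sides. For $U\subseteq\{1,\dots,d\}$, the *relaxation* $A^U$ is obtained by replacing $I_j$ with $\mathcal X_j$ for all $j\in U$. In a tree, this means ignoring the splits on the variables in $U$.

An *ensemble with $k$ terms* is a function
$$g(x)=\sum_{i=1}^k \mathbf 1_{A_i}(x)\,h_i(x_{J_i}),\qquad |J_i|\le s,\quad |h_i|\le1, \tag{1}$$
where the $A_i$ are boxes and the $h_i$ are measurable. The boxes may overlap. Ordinary trees have $s=0$.

For the statistical results we take $\mathcal X=[0,1]^d$ with Lebesgue measure and $d\ge s$. Let $\mathcal A_k$ be the family of boxes whose sides are intervals and that restrict at most $k$ covariates. Let $\mathcal H$ be one of the following classes of leaf functions:

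- the constants in $[-1,1]$, with $\gamma=1$;
- the affine functions on $[0,1]^s$ bounded by one, with $\gamma=1$;
- the unit ball of the $\beta$-Hölder space on $[0,1]^s$, where $\beta>0$ and $s\ge1$, with $\gamma=2\beta/(2\beta+s)$.

The model $\mathcal F$ consists of the ensembles (1) with $A_i\in\mathcal A_k$ and $h_i\in\mathcal H$. It contains every sum of trees with at most $k$ leaves in total and leaf functions in $\mathcal H$.

### 2.2 Ensembles under sample selection bias

We observe $n$ independent pairs with
$$X_i\sim P,\qquad Y_i=m(X_i)+\xi_i,$$
where $m\in\mathcal F$ and $\xi_i\sim N(0,1)$ is independent of $X_i$. Write $\|g\|_Q^2=E_Qg^2$. The minimax target risk is
$$R_n=\inf_{\tilde m}\sup_{m\in\mathcal F}E\|\tilde m-m\|_Q^2 .$$
Estimators in this infimum may use $P$ and $Q$. They therefore have access to exact importance weights and to unlimited unlabeled data.

Equal leaf probabilities do not by themselves ensure transfer. Suppose that $X_1$ and $X_2$ are uniform, equal in the source and independent in the target. Then $\mathbf 1\{x_1>1/2\}-\mathbf 1\{x_2>1/2\}$ vanishes in the source but not in the target. We exclude such deterministic relations.

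**Assumption 1.** $P$ and $Q$ have densities $p$ and $q$ with respect to $\mu$, and for some $b\ge1$:

- (a) $p(x)\le b\,p(x')$ whenever $x$ and $x'$ differ in one coordinate;
- (b) $q(x)\le b\int q(x)\,\mu_j(dx_j)$ for all $x$ and $j$.

A density that satisfies (a) also satisfies (b). Condition (b) allows the target to have a restricted range.

For example, suppose that the population density satisfies (a) with constant $b_0$. Suppose also that the log odds of belonging to the target change by at most $L$ when one covariate changes. The logarithm of the logistic function is 1-Lipschitz, so both domains satisfy (a) with $b=b_0e^L$, whatever the dimension. For bounded covariates, both selection mechanisms of Cai et al. (2024) have this form.

## 3 Leafwise domain adaptation

### 3.1 Domain adaptation with leaf weights

For one tree with constant leaves, the squared norm is a sum over leaves, and the measure can be changed leaf by leaf. This fails for a sum of trees. Their common refinement can have exponentially many cells, and terms that nearly cancel in the source need not cancel in the target. Nevertheless, a leafwise bound holds.

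**Theorem 1.** *For all $b$, $s$ and $\varepsilon>0$ there is $C=C(b,s,\varepsilon)$ with the following property. Under Assumption 1, every ensemble (1) and every $N\ge1$ satisfy*
$$\|g\|_Q^2\le(2k)^CN^{\varepsilon}\,\max_A\;Q(A)\,\frac{1+N\,E_P[g^2\mathbf 1_A]}{1+N\,P(A)}, \tag{2}$$
*where $A$ runs over the relaxations of $A_1,\dots,A_k$.*

Apart from the two added ones, the quantity being maximized is the source error on $A$ multiplied by the weight $Q(A)/P(A)$. The added ones account for boxes too small to be seen in $N$ observations.

The proof is in Appendix A. We apply differences of $g$ in a small random set of coordinates. This separates the terms into groups of nearly identical boxes. Each group can then be moved from a target point to a source point in one of its own boxes at little cost.

### 3.2 Leafwise least-squares algorithm

Theorem 1 suggests looking for an ensemble that is accurate on every box, as far as the number of observations in that box permits.

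Let $\mathcal A^\circ\subset\mathcal A_k$ consist of the closed boxes whose endpoints are multiples of $n^{-2}$. For $v=1,\dots,n+1$, fix a smallest $v^{-\gamma/2}$-net in $\mathcal H$ for the supremum norm. Let $\mathcal F_v\subset\mathcal F$ be the finite class with boxes in $\mathcal A^\circ$ and leaf functions in this net. Put
$$v_A=1+\#\{i:X_i\in A\},\qquad \|g\|_A^2=\sum_{i:X_i\in A}g(X_i)^2 .$$

**Algorithm 1.**

1. For each $A\in\mathcal A^\circ$, let $\hat m_A$ minimize $\sum_{i:X_i\in A}(Y_i-f(X_i))^2$ over $f\in\mathcal F_{v_A}$.
2. Give each $f\in\mathcal F_{n+1}$ the score $\max_{A\in\mathcal A^\circ}\|f-\hat m_A\|_A^2/v_A^{1-\gamma}$.
3. Return an ensemble $\hat m$ with the smallest score.

The algorithm uses $k$ and $\mathcal H$, but not $P$, $Q$, $b$ or any target data. The principle of being accurate on many subpopulations at once comes from multi-group learning (Rothblum & Yona, 2021) and minimax regret optimization (Agarwal & Zhang, 2022).

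### 3.3 Optimality of the estimate on the target domain

Define
$$\Psi_n=\sup_{A\in\mathcal A_k}\frac{Q(A)}{(1+nP(A))^{\gamma}} .$$

**Theorem 2.** *In the model of Section 2, under Assumption 1, for all $n,k,d$ and every $\varepsilon>0$,*
$$c\,\Psi_n\;\le\;R_n\;\le\;\sup_{m\in\mathcal F}E\|\hat m-m\|_Q^2\;\le\;(2k)^Cn^{\varepsilon}\log^2(2d)\,\Psi_n .$$
*Here $c>0$ depends only on $b$ and $\mathcal H$, and $C$ depends only on $b$, $\mathcal H$ and $\varepsilon$. In particular, if $b$ and $\mathcal H$ are fixed and $k\log(2d)=n^{o(1)}$, then $R_n=n^{o(1)}\Psi_n$.*

The proof is in Appendix B. The lower bound uses one leaf whose position is known. Thus, up to the stated factor, learning the whole ensemble for the target is no harder than learning the worst single leaf. The same estimate $\hat m$ attains the bound for every target satisfying Assumption 1(b). The upper bound also holds without noise.

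### 3.4 Extensions

**Other fitting methods.** For constant or affine leaves, Theorem 1 gives, for all $f,m\in\mathcal F$,
$$\|f-m\|_Q^2\le(2k)^Cn^\varepsilon\big(1+n\|f-m\|_P^2\big)\Psi_n . \tag{3}$$
Suppose that $k=n^{o(1)}$. Then any method that returns a member of $\mathcal F$ with source risk $n^{-1+o(1)}$ is optimal on the target up to $n^{o(1)}$. Cai et al. (2024) ask whether tuning on source data is appropriate under shift. In this model, tuning that is near-optimal for the source suffices. Section 4.3 shows that this can fail for Hölder leaves.

**Labeled target observations.** Suppose that $Q$ also satisfies Assumption 1(a), and that $n+n_Q$ labeled observations are drawn from the mixture $(nP+n_QQ)/(n+n_Q)$. The mixture satisfies (a) with the same $b$. Hence Theorem 2 applies at sample size $n+n_Q$, and $\Psi_n$ becomes
$$\sup_{A\in\mathcal A_k}\frac{Q(A)}{\big(1+nP(A)+n_QQ(A)\big)^{\gamma}} . \tag{4}$$

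## 4 An explicit example

### 4.1 Data generating model

Let $P$ and $Q$ be the $d$-fold products of fixed laws $P_1$ and $Q_1$ on $[0,1]$, with densities bounded above and away from zero. Assumption 1 holds with $b$ independent of $d$. Let $n\to\infty$ with
$$\min(k,d)/\log n\to\infty,\qquad k\log(2d)=n^{o(1)}. \tag{5}$$
If $P_1\ne Q_1$, the total variation distance between $P$ and $Q$ tends to one. The second moment of the weights also exceeds every power of $n$, even when they are computed from only $\min(k,d)$ covariates. Define
$$\alpha=\inf_I\frac{\log Q_1(I)}{\log P_1(I)},$$
where $I$ runs over intervals with $0<P_1(I)<1$.

As a numerical instance, let $P_1$ be uniform, and let $Q_1$ have density $0.8$ on $[0,1/2]$ and $1.2$ on $(1/2,1]$. Then $\alpha=\log0.6/\log0.5\approx0.737$, as shown in Appendix C.

### 4.2 Compared methods

We compare Algorithm 1 with *averaging methods*, which predict $\sum_i\omega_i(x)Y_i$ with $\omega_i(x)\ge0$ and $\sum_i\omega_i(x)=1$. They include CART, bagged trees and random forests, with any nonnegative weights in the split criterion, the leaf means or the bootstrap. They do not include boosting or linear model trees.

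### 4.3 Results

**Theorem 3.** *For the product laws of Section 4.1, we have $0<\alpha\le1$. Under (5), the following hold.*

*(a) $R_n=n^{-\min(\alpha,\gamma)+o(1)}$.*

*(b) Suppose that $\alpha<\gamma<1$. Use the mixture sample of Section 3.4 with $n_Q=\lceil n^\nu\rceil$, where $\alpha<\nu<1$. The minimax risk is $n^{-\zeta+o(1)}$, where*
$$\zeta=\frac{\alpha(1-\nu)+\gamma(\nu-\alpha)}{1-\alpha}>\max(\alpha,\gamma\nu).$$

Part (a) describes a phase transition: the shift leaves the exponent unchanged exactly when $\alpha\ge\gamma$. In the numerical instance, constant leaves have exponent $0.737$ instead of one. Lipschitz leaves in one covariate keep their exponent $2/3$, although the domains are asymptotically singular.

In part (b), the two samples together give a polynomially smaller risk than either sample alone. An accelerated regime also appears in the fixed-dimensional theory of Zamolodtchikov (2026).

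The local comparisons in Algorithm 1 matter when $\gamma<1$. In the numerical instance, an error of size one on a box $\{x_1,\dots,x_j>1/2\}$ with $2^{-j}\asymp n^{-\gamma}$ is compatible with the optimal source rate. Its target cost is of order $n^{-\alpha\gamma}$, which is suboptimal.

**Proposition 1.** *Take the numerical instance with $k=d=\lceil\log^2n\rceil$.*

*(a) Let $m(x)=k^{-1}\sum_{j\le k}\mathbf 1\{x_j>1/2\}$, which belongs to $\mathcal F$. Without noise, every averaging method has target risk at least $0.01-o(1)$. The same holds with noise if the $\omega_i$ do not depend on the responses being averaged.*

*(b) No estimator is consistent on the target for both of the regression functions $\pm\big(k^{-1}\sum_{j\le k}x_j-0.52\big)_+$.*

By (a), reweighting an averaging method cannot deliver the rates of Theorem 3. By (b), these rates do not follow from low model complexity alone, since they fail for a single rectified linear unit. Appendix C contains the proofs.

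## 5 Discussion

Under bounds on conditional densities, the cost of covariate shift for a small tree ensemble is set by one box. Restricting importance weights to the predictive variables removes part of the density ratio. Theorems 1 and 2 show that the part that matters is much smaller still, and that the resulting rate can be attained without estimating it.

The results have four main limitations.

- The regression function must belong to the model. When one small tree approximates a more complicated function, the best tree depends on the target, and weighting can help.
- Our constant $C$ grows quickly as $\varepsilon$ decreases. We determine the exponent for $k=n^{o(1)}$, but not when $k$ is a power of $n$.
- Algorithm 1 searches exhaustively. Inequality (3) applies to greedy methods only when they find a small ensemble with small source error, which we do not prove.
- Assumption 1(a) excludes exact relations between covariates, as well as correlated Gaussian covariates.

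It remains open whether the factor $N^\varepsilon$ in (2) can be removed while keeping polynomial dependence on $k$. Some power of $k$ is necessary. In the numerical instance, take $g=\sum_{j\le k}(\mathbf 1\{x_j>1/2\}-1/2)$, with $s=1$ and every $A_i=\mathcal X$. Then $\|g\|_P^2=k/4$ and $\|g\|_Q^2\ge k^2/100$.

## Appendix A. Proof of Theorem 1

**Notation.** For a set $U$ of coordinates, $x_{-U}$ denotes the remaining coordinates, and $q_{-U}$ is their marginal density under $Q$. For a box $B$ with sides $I_j$, let $V_B(x)=\{j:x_j\notin I_j\}$. Iterating Assumption 1 gives
$$p(x)\le b^{|U|}p(x')\ \text{ if }x_{-U}=x'_{-U},\qquad q(y)\le b^{|U|}q_{-U}(y_{-U}). \tag{6}$$
In particular, the conditional density of $X_U$ given $X_{-U}$ under $P$ lies in $[b^{-|U|},b^{|U|}]$.

We use two elementary lemmas. The second is the anchored decomposition; see Kuo et al. (2010). Removing terms by fixing random coordinates, as in (G3) below, is the classical method of random restrictions (Furst et al., 1984).

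**Lemma 1.** *Suppose that finitely many events satisfy $\Pr(\bigcap_{j\in U}\mathcal E_j)\le\prod_{j\in U}\pi_j$ for all $U$. For $u\ge0$, the probability that more than $2(\sum_j\pi_j+u)$ of them occur is at most $e^{-u}$.*

*Proof.* If $S$ is the number that occur, then $E2^S=\sum_U\Pr(\bigcap_{j\in U}\mathcal E_j)\le\exp(\sum_j\pi_j)$. Apply Markov's inequality and $4>e$. ∎

**Lemma 2.** *Let $\phi=\phi_1+\dots+\phi_k$ be a function on the subsets of a finite set $G$. Suppose that $\phi_i(T)$ depends only on $T\cap R_i$, where $|R_i|\le\rho$. Then $\phi(G)$ is a sum of at most $k3^\rho$ numbers $\pm\phi(T)$, each with $T\subseteq R_i$ for some $i$.*

*Proof.* Möbius inversion gives $\phi(G)=\sum_{U\subseteq G}\sum_{T\subseteq U}(-1)^{|U\setminus T|}\phi(T)$. The inner sum for $\phi_i$ vanishes unless $U\subseteq R_i$. So only sets $U$ contained in some $R_i$ contribute. ∎

### Step 1. Removing small boxes and thin sides

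Let $M$ be the maximum in (2). The relaxation $A=\mathcal X$ shows that $M\ge1/(2N)$.

Write $g=g_1+g_2$, where $g_2$ collects the terms with $P(A_i)<1/N$. Each such box has $Q(A_i)\le2M$. By Cauchy–Schwarz,
$$\|g_2\|_Q^2\le2k^2M,\qquad \|g_2\|_P^2\le k^2/N. \tag{7}$$
We may assume that $g_1$ has at least one term. Every relaxation $A$ of one of its boxes has $NP(A)\ge1$. Taking the maximum over these relaxations and using $g_1^2\le2g^2+2g_2^2$, we get
$$M_1:=\max_A\frac{Q(A)}{P(A)}E_P[g_1^2\mathbf 1_A]\le4k^2M. \tag{8}$$
From now on, the indices $i,i',i''$ refer to terms of $g_1$.

Fix $\theta,\lambda\in(0,1/2)$, to be chosen in Step 5, and set
$$\ell=\log N,\quad \kappa=\log(12k^2),\quad \eta=e^{-1/\theta}/b,\quad \chi=b/\eta,\quad w=s+\theta\ell,$$
$$D=2(\chi b\ell+\ell+\kappa),\quad t=\kappa/\lambda,\quad r_1=2(6\lambda D+\kappa),\quad r_2=2t+2(\chi t+\kappa),\quad r=r_1+r_2.$$

Conditioning on all coordinates but one, repeatedly, shows that any box satisfies
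$$P(A)\le\prod_j\min\{b\mu_j(I_j),\,1-\mu_j(I_j^c)/b\}.$$
Since $P(A_i)\ge e^{-\ell}$, at most $\theta\ell$ sides of $A_i$ have measure below $\eta$. Also, the complements of its sides have total measure at most $b\ell$.

Add the coordinates of those thin sides to $J_i$. Then absorb into $h_i$ all constraints on the enlarged set $J_i$. The $i$th term becomes $f_i=\mathbf 1_{B_i}h_i(x_{J_i})$ with $B_i=A_i^{J_i}$. The sides $I_{ij}$ of $B_i$ satisfy
$$|J_i|\le w,\qquad \mu_j(I_{ij})\ge\eta,\qquad \sum_j\mu_j(I_{ij}^c)\le b\ell. \tag{9}$$
Write $V_i=V_{B_i}$.

### Step 2. A random construction

Draw the following independently:

- points $y\sim Q$ and $a\sim\mu$;
- a point $x^i\sim P(\cdot\mid B_i)$ for each $i$;
- a partition of the coordinates into $F_0,F_1,G$, with each coordinate assigned independently with probabilities $\lambda,\lambda,1-2\lambda$.

Put $F=F_0\cup F_1$. For each of these random points, the conditional density of one coordinate given the others is at most $\chi$. For $x^i$ this follows from Assumption 1(a) and (9). Thus Lemma 1 applies to events of the form "coordinate $j$ lies in $E_j$", with $\pi_j=\chi\mu_j(E_j)$.

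Call $y$ *typical* if $|V_i(y)|\le D$ for all $i$. By Lemma 1 and (9), $y$ is atypical with probability at most $ke^{-\ell-\kappa}\le1/N$. Hence
$$E[g_1(y)^2\mathbf 1\{y\text{ atypical}\}]\le k^2/N\le2k^2M. \tag{10}$$

Fix a typical $y$. Call $i$ *near* if $|V_i(y)|\le t$. Let $O_{ii'}$ be the complement of $J_i\cup J_{i'}\cup V_i(y)\cup V_{i'}(y)$. Call the pair $(i,i')$ *close* if
$$\sum_{j\in O_{ii'}}\mu_j(I_{ij}\triangle I_{i'j})\le t .$$
Consider the following properties, required for all $i$ and $i'$.

- **(G1)** $|V_{i'}(x^i)|\le D$ and $|V_{i'}(a)|\le D$.
- **(G2)** $F$ contains at most $r_1$ elements of $V_{i'}(x^i)\cup V_{i'}(a)\cup V_{i'}(y)$.
- **(G3)** If $i$ is not near, then $F_0$ meets $V_i(y)$.
- **(G4)** If $(i,i')$ is not close, then $a_j\in I_{ij}\triangle I_{i'j}$ for some $j\in F_1\cap O_{ii'}$.
- **(G5)** If $(i,i')$ is close, then $|V_{i'}(x^i)\cap O_{ii'}|\le2(\chi t+\kappa)$.

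Each individual requirement fails with probability at most $e^{-\kappa}$. For (G1), and for (G2) given (G1), this is Lemma 1. For (G3) and (G4), independence across coordinates gives the bound $e^{-\lambda t}=e^{-\kappa}$. For (G5), apply Lemma 1 to the events $x^i_j\in I_{ij}\setminus I_{i'j}$ with $j\in O_{ii'}$.

There are at most $6k^2$ requirements. So for every typical $y$, they all hold with conditional probability at least $1/2$.

### Step 3. Expressing a target value through modified source points

Fix a triple $(i,i',i'')$. Put
$$J=J_i\cup J_{i'}\cup J_{i''},\qquad E_j=I_{i'j}^c\cup I_{i''j}^c .$$
Let $T,T'$ be disjoint sets of coordinates, and write $U=T\cup T'$ and $Z=U\setminus J$. We consider only choices with $|Z|\le r$. Define the point
$$z=(y_T,\,a_{T'},\,x^i_{-U}).$$
Call the choice $(i,i',i'',T,T')$ *admissible* if:

1. $|V_i(y)|\le r$;
2. $x^i_j\in E_j$ for at most $2D$ coordinates $j$;
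3. for every $j\in Z$, at least one of $x^i_j,y_j,a_j$ lies in $E_j$.

We claim that, for typical $y$ and under (G1)–(G5),
$$g_1(y)^2\le k^63^{10w+4r}\sum_{\text{admissible}}g_1(z)^2. \tag{11}$$

*Separating the terms.* For $\sigma\subseteq F_1$, define a function of the coordinates in $G$ by
$$g_\sigma(u_G)=\sum_{S\subseteq\sigma}(-1)^{|\sigma\setminus S|}\,g_1(y_{F_0\cup S},\,a_{F_1\setminus S},\,u_G). \tag{12}$$
Define $f_{i,\sigma}$ from $f_i$ in the same way. Then $g_\sigma=\sum_if_{i,\sigma}$, and Möbius inversion gives $g_1(y)=\sum_\sigma g_\sigma(y_G)$.

Say that $i$ *survives* $\sigma$ if $f_{i,\sigma}$ is not identically zero. By (G3), every survivor is near.

Now let $j\in F_1\setminus(J_i\cup V_i(y))$. The function $f_{i,\sigma}$ contains the factor $1-\mathbf 1_{I_{ij}}(a_j)$ if $j\in\sigma$, and the factor $\mathbf 1_{I_{ij}}(a_j)$ otherwise. Every survivor therefore satisfies
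$$j\in\sigma\iff a_j\notin I_{ij}\qquad\text{for all }j\in F_1\setminus(J_i\cup V_i(y)).$$
This has three consequences.

- At most $k2^{w+t}$ sets $\sigma$ have a survivor.
- Each such set has $|\sigma|\le w+r_1$, by (G2).
- Any two survivors of the same $\sigma$ are close, by (G4).

*Moving one group.* Fix such a $\sigma$, choose a survivor $i$, and write $x=x^i$. For any survivor $i'$, the value $f_{i',\sigma}(y_S,x_{G\setminus S})$ depends only on the intersection of $S\subseteq G$ with
$$R_{i'}=G\cap\big(J_{i'}\cup V_{i'}(y)\cup V_{i'}(x)\big).$$
Both indices are near and the pair is close. By (G5), $R_{i'}$ therefore has at most $r_2$ elements outside $J_i\cup J_{i'}$. Lemma 2 writes $g_\sigma(y_G)$ as a signed sum of at most $k3^{2w+r_2}$ values $g_\sigma(y_S,x_{G\setminus S})$, each with $S\subseteq R_{i'}$ for some survivor $i'$.

*Restoring the coordinates in $F$.* By (12), each of these values is a signed sum of at most $2^{w+r_1}$ values $g_1(u_F,y_S,x_{G\setminus S})$, where $u_j\in\{y_j,a_j\}$.

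Apply Lemma 2 once more, now to all terms of $g_1$, switching coordinates in $F$ from $x_j$ to $u_j$. The term $f_{i''}$ depends only on the switches in
$$F\cap\big(J_{i''}\cup V_{i''}(x)\cup V_{i''}(y)\cup V_{i''}(a)\big).$$
By (G2), this set has at most $r_1$ elements outside $J_{i''}$. The expansion thus has at most $k3^{w+r_1}$ summands.

Each resulting point is of the form $z$ above, with $|Z|\le r_2+r_1=r$. It is admissible: condition 1 holds because $i$ is near, condition 2 follows from (G1), and condition 3 follows from the two displayed sets. The total number of summands is at most
$$k2^{w+t}\cdot k3^{2w+r_2}\cdot2^{w+r_1}\cdot k3^{w+r_1}\le k^33^{5w+2r}.$$
Bounding each summand by the largest one proves (11).

### Step 4. Integration

Fix $(i,i',i'',T,T')$. Put $J'=U\cap J$ and $B=B_i^{J'}$, and again write $x=x^i$. Note that $U=J'\cup Z$ and $|U|\le3w+r$.

By (6), the joint density of $(x,y,a)$ is at most
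$$b^{2|U|}\,\frac{\mathbf 1_{B_i}(x)}{P(B_i)}\,p(z)\,q_{-U}(y_{-U}).$$
Weaken condition 1 to $|V_i(y)\setminus U|\le r$. This event involves only $y_{-U}$, which appears neither in $z$ nor in the other conditions. Since $V_B(y)\subseteq(V_i(y)\setminus U)\cup Z$, integration over $y_{-U}$ contributes at most $Q(|V_B|\le2r)$.

The remaining integration is with respect to a product measure. Under it, $z$ has law $\mu$ and is independent of the unused values $x_U,y_{T'},a_T$. We integrate out these values.

- The constraints on $x_{J'}$ contribute $\prod_{j\in J'}\mu_j(I_{ij})$. By (6), this is at most $b^{|U|}P(B_i)/P(B)$.
- For each $j\in Z$, condition 3 contributes at most $\pi_j(z):=\mathbf 1\{z_j\in E_j\}+2\mu_j(E_j)$.

Moreover, $x\in B_i$ forces $|V_B(z)|\le r$. Condition 2 and (9) force $\sum_{j\notin J}\pi_j(z)\le4D+r$. Let $\mathcal C$ be the set of $z$ satisfying these two inequalities. It depends on $(T,T')$ only through $J'$. We obtain
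$$E[g_1(z)^2\mathbf 1\{\text{admissible}\}]\le b^{9w+3r}\,\frac{Q(|V_B|\le2r)}{P(B)}\,E_P\Big[g_1^2\,\mathbf 1_{\mathcal C}\prod_{j\in Z}\pi_j\Big]. \tag{13}$$

On $\mathcal C$, the sum over sets $Z$ disjoint from $J$ satisfies
$$\sum_{|Z|\le r}\prod_{j\in Z}\pi_j\le\lambda^{-r}\prod_{j\notin J}(1+\lambda\pi_j)\le\lambda^{-r}e^{\lambda(4D+r)}. \tag{14}$$

It remains to replace the events involving $|V_B|$ by boxes. Let $H$ and $H'$ be independent random sets, each containing every coordinate independently with probability $\lambda$. For a fixed point $u$, we have $\Pr(u\in B^H)=\lambda^{|V_B(u)|}$. Both $B^H$ and $B^{H'}$ lie in $B^{H\cup H'}$, which is a relaxation of $A_i$. Consequently,
$$
\begin{aligned}
Q(|V_B|\le2r)\,E_P\big[g_1^2\mathbf 1\{|V_B|\le r\}\big]
&\le\lambda^{-3r}E_{H,H'}\Big[Q(B^{H})\,E_P\big[g_1^2\mathbf 1_{B^{H'}}\big]\Big]\\
&\le\lambda^{-3r}M_1\,E_{H,H'}P(B^{H\cup H'}).
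\end{aligned} \tag{15}
$$
By Assumption 1(a) and (9), relaxing side $j$ multiplies the source probability by at most $1+\chi\mu_j(I_{ij}^c)$. Therefore
$$E_{H,H'}P(B^{H\cup H'})\le P(B)\,e^{2\lambda\chi b\ell}\le P(B)\,e^{\lambda D}. \tag{16}$$

### Step 5. Choice of the constants

There are at most $k^3$ triples and $2^{3w}$ choices of $J'$. For given $J'$ and $Z$, there are at most $2^{3w+r}$ ways to divide $U$ into $T$ and $T'$.

For typical $y$, inequality (11) holds with conditional probability at least $1/2$. Taking expectations and using (13)–(16) gives
$$E[g_1(y)^2\mathbf 1\{y\text{ typical}\}]\le L\,M_1,$$
where
$$L=2k^9\,3^{10w+4r}\,2^{6w+r}\,b^{9w+3r}\,\lambda^{-4r}e^{\lambda(5D+r)} .$$
Since $\lambda D\le r$, we have $\log L\le C_b\{\kappa+w+r\log(e/\lambda)\}$ for a constant $C_b$ depending only on $b$. Substituting the definitions,
$$\log L\le C_b\big\{\theta+24(\chi b+1)\lambda\log(e/\lambda)\big\}\,\ell+C(b,s,\theta,\lambda)\,\kappa .$$
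First choose $\theta$ with $C_b\theta\le\varepsilon/2$. This fixes $\chi$. Then choose $\lambda$ so small that the whole coefficient of $\ell$ is at most $\varepsilon$. It follows that $L\le(2k)^CN^\varepsilon$. Together with (7), (8) and (10), this proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

Here $\lesssim$ hides constants depending only on $b$ and $\mathcal H$. Taking $A=\mathcal X$ shows that $\Psi_n\ge1/(1+n)$.

### Upper bound

**Reduction to the grid.** Round the boxes of $m$ to $\mathcal A^\circ$. All one-dimensional marginal densities are at most $b$, so $m$ changes on a set of probability at most $2bk^2/n^2$ in either domain. The law of the data changes by at most $2bk^2/n$ in total variation, and the loss of $\hat m$ is at most $4k^2$. At the cost of a factor two and an additive term $O(k^4/n)$, we may assume that the boxes of $m$ lie in $\mathcal A^\circ$.

Every member of $\mathcal F$ with boxes in $\mathcal A^\circ$ is within $kv^{-\gamma/2}$ of $\mathcal F_v$ in supremum norm. Let $m_v\in\mathcal F_v$ be such an approximation of $m$.

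The logarithm of the $\rho$-covering number of the Hölder ball is $O(\rho^{-s/\beta})$ (Kolmogorov & Tikhomirov, 1959). For the other two classes it is $O(\log(e/\rho))$. Also $|\mathcal A^\circ|\le\{d(n^2+1)^2\}^k$. With $K=k^2\log(2nd)$, it follows that
$$\tau_v:=\log\big(4n(n+1)|\mathcal A^\circ||\mathcal F_v|\big)\lesssim Kv^{1-\gamma}.$$

**Concentration.** With probability at least $1-1/n$, the following hold for all $A\in\mathcal A^\circ$, $v\le n+1$ and $f\in\mathcal F_v$:
$$\Big|\sum_{i:X_i\in A}\xi_i(f-m)(X_i)\Big|\le\tfrac14\|f-m\|_A^2+2\tau_v, \tag{17}$$
$$nE_P[(f-m)^2\mathbf 1_A]\le2\|f-m\|_A^2+8k^2\tau_v, \tag{18}$$
$$v_A\le1+2(nP(A)+\tau_1). \tag{19}$$
For (17), condition on the covariates and use the Gaussian moment generating function at $\pm1/2$. The failure probability is at most $2e^{-\tau_v}$. For (18), use $Ee^{-S}\le e^{-ES/2}$ with $S=(f-m)^2\mathbf 1_A/(4k^2)\in[0,1]$. The failure probability is at most $e^{-\tau_v}$. Lemma 1 gives (19) with failure probability at most $e^{-\tau_1}$. A union bound proves the claim, and we work on this event.

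**Local errors.** Compare the residual sums of squares of $\hat m_A$ and $m_{v_A}$. By (17),
$$\|\hat m_A-m\|_A^2\le3\|m_{v_A}-m\|_A^2+16\tau_{v_A}\lesssim Kv_A^{1-\gamma}.$$
Since $\|m_{n+1}-m\|_A^2\le k^2v_A^{1-\gamma}$, the score of $m_{n+1}$ is $O(K)$. So is the score of $\hat m$. Hence
$$\|\hat m-m\|_A^2\lesssim Kv_A^{1-\gamma}\qquad\text{for all }A\in\mathcal A^\circ .$$

Fix $A$ and let $v=\lceil1+nP(A)\rceil$. By (19), $v_A\lesssim Kv$. Choose $f\in\mathcal F_v$ within $kv^{-\gamma/2}$ of $\hat m$. Then $\|f-m\|_A^2\lesssim K^2v^{1-\gamma}$. Apply (18) to $f$ and pass back to $\hat m$ to obtain
$$nE_P[(\hat m-m)^2\mathbf 1_A]\lesssim K^2(1+nP(A))^{1-\gamma}. \tag{20}$$

**Transfer.** The difference $\hat m-m$ is an ensemble with $2k$ terms, and $\mathcal A^\circ$ is closed under relaxation. Theorem 1 with $N=n$ and exponent $\varepsilon/2$, together with (20), gives
$$\|\hat m-m\|_Q^2\lesssim(4k)^Cn^{\varepsilon/2}K^2\Psi_n .$$
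The exceptional event contributes at most $4k^2/n$ to the risk. Absorbing the powers of $\log n$ into $n^{\varepsilon/2}$ proves the upper bound.

### Lower bound

We use Assouad's argument (Tsybakov, 2009, Chapter 2). Fix $A\in\mathcal A_k$ and functions $\phi_l$ with disjoint supports. Suppose that $\rho\mathbf 1_A\sum_l\omega_l\phi_l$ belongs to $\mathcal F$ for all signs $\omega_l$.

Changing sign $l$ gives Kullback–Leibler divergence $2n\rho^2E_P[\mathbf 1_A\phi_l^2]$. If this is at most $\Delta$, the two data laws have common mass at least $e^{-\Delta}/2$. For any prediction, the two losses on the support of $\phi_l$ add up to at least $2\rho^2E_Q[\mathbf 1_A\phi_l^2]$. If the bound $\Delta$ holds for every $l$, averaging over signs gives
$$R_n\ge\tfrac12e^{-\Delta}\rho^2\sum_lE_Q[\mathbf 1_A\phi_l^2]. \tag{21}$$

For constant or affine leaves, take the single function $\phi_1=1$ and $\rho^2=1/(1+nP(A))$. Then $\Delta=2$ is valid, and the supremum over $A$ gives the result.

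For Hölder leaves, let $J=\{1,\dots,s\}$, and let $u$ be the product of the lengths of the sides of $A$ in $J$. By (6),
$$Q(A)\le b^su\,Q(A^J),\qquad 1+nP(A)\ge b^{-s}u\,(1+nP(A^J)).$$
Since $\gamma\le1$, replacing $A$ by $A^J$ decreases $Q(A)/(1+nP(A))^\gamma$ by at most a factor $b^{2s}$. We may therefore assume that $A$ does not restrict the coordinates in $J$, and that $Q(A)>0$. The density of $X_J$ given $A$ is then at most $b^s$ in both domains.

Fix a smooth function $0\le\phi\le1$, compactly supported in $(0,1)^s$ and equal to one on a set of volume at least $1-1/(2b^s)$. Let $L=\lceil(1+nP(A))^{1/(2\beta+s)}\rceil$. Divide $[0,1]^s$ into $L^s$ equal cubes, and let $\phi_l(x_J)$ be the rescaled copy of $\phi$ in cube $l$.

Take $\rho=c_1L^{-\beta}$, with $c_1>0$ small enough that all signed sums lie in $\mathcal H$. Then
$$2n\rho^2E_P[\mathbf 1_A\phi_l^2]\le2c_1^2b^s,\qquad \sum_lE_Q[\mathbf 1_A\phi_l^2]\ge Q(A)/2 .$$
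Now (21) gives $R_n\ge c\,Q(A)(1+nP(A))^{-\gamma}$. Taking the supremum over $A$ completes the proof. ∎

## Appendix C. Proofs for Section 4

**Proof of Theorem 3.** One of the intervals $[0,1/2]$ and $(1/2,1]$ has $Q_1(I)\ge P_1(I)$, so $\alpha\le1$.

Let the ratio of the two densities lie in $[1/B,B]$. If $P_1(I)\le B^{-2}$, then $Q_1(I)\le P_1(I)^{1/2}$. Otherwise,
$$-\log Q_1(I)\ge Q_1(I^c)\ge P_1(I^c)/B\ge-B^{-3}\log P_1(I).$$
Thus $\alpha>0$.

Multiplying over the sides gives $Q(A)\le P(A)^\alpha$ for all $A\in\mathcal A_k$. So $Q(A)=n^{-u}$ implies $P(A)\ge n^{-u/\alpha}$.

Conversely, fix $u\ge0$ and $\alpha'>\alpha$. Choose an interval with $0<P_1(I)<1$ and $Q_1(I)\ge P_1(I)^{\alpha'}$. Restrict $\lceil u\log n/\log(1/Q_1(I))\rceil$ covariates to $I$. By (5), this defines a box in $\mathcal A_k$ for large $n$. It satisfies $Q(A)\asymp n^{-u}$ and $P(A)\le n^{-u/\alpha'}$.

Letting $\alpha'$ decrease to $\alpha$, we find that (4) equals $n^{-\zeta+o(1)}$ with
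$$\zeta=\min_{u\ge0}\big\{u+\gamma\max(0,\;1-u/\alpha,\;\nu-u)\big\}.$$
The same formula with $\nu=0$ describes $\Psi_n$. In that case the minimum is at $u=0$ or $u=\alpha$, and equals $\min(\gamma,\alpha)$.

In case (b), the function decreases up to $u=\alpha(1-\nu)/(1-\alpha)$ and increases afterwards. This gives the stated value of $\zeta$. That value is affine in $\nu$, equals $\alpha$ at $\nu=\alpha$, and equals $\gamma$ at $\nu=1$. It therefore exceeds both $\alpha$ and $\gamma\nu$ for $\alpha<\nu<1$. Theorem 2 now gives both rates. ∎

**The numerical instance.** An interval of length $u$ has target probability at most $\min(1.2u,\,0.2+0.8u)$. Put $\alpha_0=\log0.6/\log0.5$. This upper bound is the piecewise linear interpolant of the concave function $u^{\alpha_0}$ at $0$, $1/2$ and $1$. It is therefore at most $u^{\alpha_0}$. Equality holds for $I=(1/2,1]$, so $\alpha=\alpha_0$.

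**Proof of Proposition 1.** (a) Fix $\delta\in(0,0.05)$. By Hoeffding's inequality, $\max_im(X_i)\le0.5+\delta$ with probability at least $1-ne^{-2k\delta^2}$, which tends to one. Also $Q(m\ge0.6-\delta)\to1$. On these events, every convex combination of the $m(X_i)$ misses the target value by at least $0.1-2\delta$. Let $\delta$ decrease to zero. With noise, condition on the covariates and the coefficients and apply Jensen's inequality.

(b) Each covariate has mean $0.5$ in the source and $0.55$ in the target. By Hoeffding's inequality, both functions vanish at all source observations with probability tending to one. The total variation distance between the two data laws therefore tends to zero. The distance between the two functions in $L^2(Q)$ tends to $0.06$, so no estimator can be consistent for both. ∎

## References

Agarwal, A., & Zhang, T. (2022). Minimax regret optimization for robust machine learning under distribution shift. *Conference on Learning Theory*.

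Awasthi, P., Feldman, V., & Kanade, V. (2013). Learning using local membership queries. *Conference on Learning Theory*. arXiv:1211.0996.

Breiman, L., Friedman, J. H., Olshen, R. A., & Stone, C. J. (1984). *Classification and regression trees*. Wadsworth.

Cai, M., Klausch, T., & van de Wiel, M. A. (2024). A semi-supervised CART model for covariate shift. arXiv:2410.20978.

Chipman, H. A., George, E. I., & McCulloch, R. E. (2010). BART: Bayesian additive regression trees. *Annals of Applied Statistics*, 4.

Clemens-Sewall, M. V., & O'Reilly, E. (2026). Ensembles of random partition-based models under covariate shift. arXiv:2611.05195.

Cortes, C., Mansour, Y., & Mohri, M. (2010). Learning bounds for importance weighting. *Advances in Neural Information Processing Systems*.

D'Amour, A., Ding, P., Feller, A., Lei, L., & Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics*, 221.

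Dong, K., & Ma, T. (2023). First steps toward understanding the extrapolation of nonlinear models to unseen domains. *International Conference on Learning Representations*.

Friedman, J. H. (2001). Greedy function approximation: A gradient boosting machine. *Annals of Statistics*, 29.

Furst, M., Saxe, J. B., & Sipser, M. (1984). Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 17.

Galbraith, N., & Kpotufe, S. (2023). Classification tree pruning under covariate shift. arXiv:2305.04335.

Ge, J., Tang, S., Fan, J., Ma, C., & Jin, C. (2024). Maximum likelihood estimation is all you need for well-specified covariate shift. *International Conference on Learning Representations*. arXiv:2311.15961.

Hanneke, S., & Kpotufe, S. (2019). On the value of target data in transfer learning. *Advances in Neural Information Processing Systems*.

Kalavasis, A., Zadik, I., & Zampetakis, M. (2024). Transfer learning beyond bounded density ratios. arXiv:2403.11963.

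Karpinski, M., & Luby, M. (1993). Approximating the number of zeroes of a GF[2] polynomial. *Journal of Algorithms*, 14.

Kolmogorov, A. N., & Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14.

Kpotufe, S., & Martinet, G. (2021). Marginal singularity and the benefits of labels in covariate-shift. *Annals of Statistics*, 49.

Kuo, F. Y., Sloan, I. H., Wasilkowski, G. W., & Woźniakowski, H. (2010). On decompositions of multivariate functions. *Mathematics of Computation*, 79.

Ma, C., Pathak, R., & Wainwright, M. J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 51.

Pathak, R., Ma, C., & Wainwright, M. J. (2022). A new similarity measure for covariate shift with applications to nonparametric regression. *International Conference on Machine Learning*.

Rothblum, G. N., & Yona, G. (2021). Multi-group agnostic PAC learnability. *International Conference on Machine Learning*.

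Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

Zeileis, A., Hothorn, T., & Hornik, K. (2008). Model-based recursive partitioning. *Journal of Computational and Graphical Statistics*, 17.
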